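# Superefficiency Sets of the Local Minimax Bound for Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the largest fraction of a local parameter region on which an estimator can beat the efficiency bound of Hansen (2015). We consider parametric models in which all $q$ parameters of interest are subject to shrinkage, and estimators which have local limit distributions. The sample size diverges first, and then $q$.

Under the default weight matrix, the bound on the region of size $c$ is $b=c/(1+c)$. For fixed $0<r<b$, we show that the largest fraction of this region on which the normalized risk can be at most $r$ is

$$\left(\frac rb\right)^{q/2}\exp\left\{-\sqrt{\Delta(1-\Delta/2)\,q\log q}+o(\sqrt q)\right\},\qquad \Delta=b-r.$$

Both terms are attained by a model averaging estimator which also dominates maximum likelihood and is locally minimax efficient on every region.

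We obtain the corresponding expansion for general weight matrices whose effective dimension is proportional to $q$. Unequal weights can change the conclusion: the bound may then be beaten on nearly the whole region.

## 1 Introduction

The classical case for the maximum likelihood estimator (MLE) has two parts. Hájek's minimax theorem says that no estimator has a better worst case. Le Cam's (1953) theorem says that the parameter values at which an estimator does better form a null set. The second part is needed because a worst-case bound, by itself, allows improvement at almost every point.

Hansen (2015) developed the first part of such a theory for shrinkage. He defined regions $\mathbf H(c)$ around a parametric restriction, bounded the maximum risk on each, and showed that a Stein-type estimator attains the bound as the shrinkage dimension grows. He also contrasted this estimator with that of Hodges, which pays for its superefficiency with unbounded risk.

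We supply the second part. Since risk is continuous in the local parameter for the usual estimators, the bound can be beaten on sets of positive volume. We ask how large that volume can be, given the size of the improvement. Throughout, all $q$ parameters of interest are restricted and estimators have local limit distributions.

Our main result is that the logarithm of the largest volume share is $-\Gamma-\sqrt{\Omega\log q}+o(\sqrt q)$. The constants $\Gamma$ and $\Omega$ are computed from a convex program. The upper bound holds for every positive definite weight matrix. It is attained whenever Hansen's effective dimension is proportional to $q$.

There are three further findings. First, we locate the risk level below which the share is exponentially small. This level equals Hansen's bound only for his default weight matrix, and is otherwise lower. Second, in the default case the largest share can be attained without a Hodges-type penalty, by an estimator which dominates the MLE and attains Hansen's bound for every $c$. Third, in that case any estimator which attains the leading exponent must act, on its superefficiency set, like linear shrinkage towards a target that does not depend on the sampling error.

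The theory has limitations. Like Hansen's, it uses sequential limits and locally quadratic loss. It allows unrestricted nuisance parameters, but they may not enter the loss. The attaining estimators can involve exponentially many targets, so they establish sharpness and are not practical proposals.

The closest statistical work known to us is Beran (1996), who showed that Stein estimators are approximately admissible on large balls in high dimensions, and Kock and Preinerstorfer (2021), who bounded the measure of the alternatives at which a high-dimensional test can improve on the likelihood ratio test. Brown, Low and Zhao (1997) studied superefficiency in nonparametric estimation. We know of no earlier determination of the largest superefficiency set in the present problem.

Several of our tools come from information theory. Entropy bounds on superefficiency appear in Rissanen (1984) and Barron and Hengartner (1998), and our first-order inequality is of that kind. In the default case $\Gamma/q$ is the Gaussian rate-distortion function with side information (Wyner, 1978). Our constructions use random coding with a second-order correction, as in Polyanskiy, Poor and Verdú (2010) and Watanabe, Kuzuoka and Tan (2015). The main new step is the converse for the term $\sqrt{\Omega\log q}$, which must hold for estimators with no prescribed structure.

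Our averaging estimator belongs to the multiple shrinkage class of George (1986); see Bhagwat, Strawderman and George (2026) for recent developments. Its minimaxity is due to George. Its extremal property is our contribution.

Section 2 sets up the problem, and Section 3 gives the volume bound and its sharpness. Section 4 examines the weight matrix. Section 5 presents the averaging estimator, and Section 6 the structure of extremal estimators. All proofs are in the appendix.

## 2 Model

### 2.1 Local Parameters and Risk

We observe a random sample from $f(x,\theta_n)$, where $\theta_n=\theta_0+n^{-1/2}\bar h\in\mathbb R^m$. The point $\theta_0$ satisfies a restriction with derivative matrix $\mathbf R$. The parameter of interest is $\beta_n=\mathbf g(\theta_n)\in\mathbb R^q$, with $m\times q$ derivative matrix $\mathbf G$.

Let $\mathbf V$ be the inverse information matrix, $\mathbf V_\beta=\mathbf G'\mathbf V\mathbf G$, and $\mathbf W$ the matrix of the local quadratic approximation to the loss. The unrestricted and restricted MLEs are $\widehat\beta_n$ and $\widetilde\beta_n$.

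**Assumption 1** *Assumptions 1 and 2 of Hansen (2015) hold (likelihood regularity and locally quadratic loss), and the model is differentiable in quadratic mean at the interior point $\theta_0$. Further, $\mathbf W>0$, $\operatorname{rank}(\mathbf G)=q$, and $\mathbf G$ is in the range space of $\mathbf R$.*

The last condition says that all parameters of interest are restricted. It includes full shrinkage.

Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\mathbf W\mathbf V_\beta$, and scale the loss so that $\sum\lambda_j=q$. Hansen's effective dimension is then $d=q/\max_j\lambda_j$. Choose $\mathbf Q$ with $\mathbf Q\mathbf Q'=\mathbf V_\beta$ and $\mathbf Q'\mathbf W\mathbf Q=\operatorname{diag}(\lambda_j)$, and set $h=\mathbf Q^{-1}\mathbf G'\bar h$. Complete $h$ to linear coordinates $(h,\nu)$ in which the limit experiment $\mathrm N(\bar h,\mathbf V)$ has identity covariance. Hansen's region leaves $\nu$ free, and each of its sections is the ellipsoid

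$$\mathbf H(c)=\Big\{h\in\mathbb R^q:\sum\lambda_jh_j^2\le cq\Big\}.$$

We fix an arbitrary $\nu$. The risks of the estimators we construct do not depend on it.

Call an estimator sequence **convergent** if $\sqrt n(T_n-\beta_n)$ has a limit distribution for every $\bar h$. By Theorem 8.3 of van der Vaart (1998), these limits are the error distributions of one randomized estimator in the limit experiment. By Lemma 1 of Hansen (2015), the trimmed asymptotic risk is the weighted second moment of the limit. Hence the asymptotic risk, divided by that of the MLE, is

$$\bar\rho(h,T)=\frac1q\,\mathbb E\sum_{j=1}^q\lambda_j\big(T_j(X,U)-h_j\big)^2,\qquad X\sim\mathrm N(h,\mathbf I_q).\tag{1}$$

Here $U$ collects the randomization and the nuisance coordinates. It is independent of $X$, and its law does not depend on $h$.

Conversely, Hansen's Theorem 1 gives $\sqrt n(\widetilde\beta_n-\beta_0)\to_p0$ and $X_n=\sqrt n\,\mathbf Q^{-1}(\widehat\beta_n-\widetilde\beta_n)\to_d X$. Thus for any almost everywhere continuous function $T$, the estimator

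$$T_n=\widetilde\beta_n+n^{-1/2}\mathbf Q\,T(X_n)\tag{2}$$

is convergent and has risk (1).

Some convergence requirement is needed. A sequence which cycles through a dense set of constant guesses for $h$ has a risk whose lower limit is zero at every $h$.

### 2.2 Superefficiency Sets

In this setting Hansen's bound on the maximum of (1) over $\mathbf H(c)$, as $d\to\infty$, is

$$b=\frac c{1+c}.$$

For a risk level $r>0$, define

$$\mathcal S(T)=\{h\in\mathbf H(c):\bar\rho(h,T)\le r\},\qquad v(T)=\frac{\operatorname{vol}\mathcal S(T)}{\operatorname{vol}\mathbf H(c)}.$$

When $r<b$ we call $\mathcal S(T)$ the **superefficiency set**. Let $v^*$ be the supremum of $v(T)$ over convergent estimators.

The **default case** is $\mathbf W=\mathbf V_\beta^{-1}$, for which all $\lambda_j=1$ and $d=q$.

## 3 Volume Bound

Define

$$\Gamma=\min\ \frac12\sum_{j=1}^q\log\frac{c}{\lambda_j(1+s_j)r_j},\tag{3}$$

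where the minimum is over positive $s_j,r_j$ satisfying

$$\sum\lambda_js_j\le cq,\qquad\sum\lambda_jr_j\le rq,\qquad r_j\le\frac{s_j}{1+s_j}.\tag{4}$$

One can think of $s_j$ as the mean square of $h_j$ over the superefficiency set, and of $r_j$ as the risk in that coordinate.

The feasible set is bounded and convex. The objective is strictly convex and diverges as any $r_j\to0$, so there is a unique minimizer. From now on $(s_j,r_j)$ denotes this minimizer. Set

$$b_j=\frac{s_j}{1+s_j},\qquad\Delta_j=b_j-r_j,\qquad\Omega=\sum_{j=1}^q\Delta_j\Big(1-\frac{\Delta_j}2\Big).$$

**Theorem 1** *Under Assumption 1, for all $c,r>0$,*

$$v^*\le3\sqrt q\,e^{-\Gamma}.\tag{5}$$

*Furthermore, there is a sequence $\epsilon_q\to0$, depending only on $q$, such that*

$$\log v^*\le-\Gamma-\sqrt{\Omega\log q}+\epsilon_q\sqrt q.\tag{6}$$

The next result shows that (6) is sharp.

**Theorem 2** *Under Assumption 1, fix $c,r>0$ and let $q\to\infty$ with $q/d$ bounded. Then*

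$$\log v^*=-\Gamma-\sqrt{\Omega\log q}+o(\sqrt q).$$

In the default case with $r<b$, Jensen's inequality gives $s_j=c$ and $r_j=r$.

**Corollary 1** *Under Assumption 1, in the default case, fix $c>0$ and $0<r<b$ and set $\Delta=b-r$. As $q\to\infty$,*

$$\log v^*=-\frac q2\log\frac br-\sqrt{\Delta(1-\Delta/2)\,q\log q}+o(\sqrt q).\tag{7}$$

For example, take $c=1$, so that the bound is $0.5$, and ask for risk $r=0.4$. The Hodges estimator, whose limit is $T=0$, achieves this on a share $0.4^{q/2}$ of the region. The best scalar multiple of $X$ achieves it on a share $(2/3)^{q/2}$. The optimal base is $0.8$. For $q=100$, inequality (5) shows that no estimator achieves it on more than $0.05\%$ of the region.

The second term in (7) has a simple interpretation. The attaining estimator chooses among many targets and shrinks towards the chosen one. A wrong choice costs order $q$ in loss, so its probability is best held near $q^{-1/2}$. This requires a margin of about $\sqrt{\log q}$ standard deviations in the log likelihood ratio, whose variance is about $\Omega$. Theorem 1 shows that no other form of estimator avoids this cost.

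## 4 The Weight Matrix

For general weights, the level at which $v^*$ becomes small is

$$r_0=\frac1q\sum_{j=1}^q\frac{c\lambda_j}{c+\lambda_j}.$$

**Theorem 3** *Under Assumption 1, if $r<r_0$ then*

$$v^*\le3\sqrt q\,\exp\{-d(r_0-r)^2/6\}.$$

*If $r>r_0$, then the estimator (2) with $T_j(x)=cx_j/(c+\lambda_j)$ satisfies*

$$v(T)\ge1-\frac1{d(r-r_0)^2}.$$

Thus when $d/\log q\to\infty$, the attainable share jumps from zero to one at $r_0$. By Jensen's inequality $r_0\le b$, with equality only if $\mathbf W$ is proportional to $\mathbf V_\beta^{-1}$.

Hansen's bound therefore describes the typical point of $\mathbf H(c)$, as measured by volume, only for the default weights. If half of the $\lambda_j$ equal $1.8$, half equal $0.2$, and $c=1$, then $b=0.5$ while $r_0\approx0.405$.

## 5 Superefficiency Without a Penalty

Return to the default case. Let $\mathcal L_1,\dots,\mathcal L_M$ be lines through the origin, $\Pi_k$ the projection on $\mathcal L_k$, and $D_k=|x-\Pi_kx|^2$. Each line is a submodel with $q-1$ restrictions. We average the corresponding James–Stein estimators:

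$$T^\dagger(x)=\sum_{k=1}^M\omega_k\Big[x-\frac{q-3}{D_k}(x-\Pi_kx)\Big],\qquad\omega_k=\frac{D_k^{-(q-3)/2}}{\sum_lD_l^{-(q-3)/2}}.\tag{8}$$

In (2) one may take $\mathbf Q$ to be a consistent estimate of $\mathbf V_\beta^{1/2}$, so knowledge of $\theta_0$ is not required.

**Theorem 4** *Under Assumption 1, in the default case with $q\ge4$, every choice of lines gives*

$$\sup_{h\in\mathbf H(c')}\bar\rho(h,T^\dagger)\le1-\frac{(1-3/q)^2}{1+c'}\qquad\text{for all }c'>0.\tag{9}$$

*For fixed $c>0$ and $0<r<b$, the lines can be chosen so that $\log v(T^\dagger)$ has the expansion (7).*

Inequality (9) is Hansen's Corollary 1 with 3 in place of 2. Hence $T^\dagger$ dominates the MLE and attains his bound on every region. Imposing these two requirements changes neither term of (7).

## 6 Structure of Extremal Estimators

For an estimator with $v(T)>0$, define its shortfall from (5) as

$$\delta=\log(3\sqrt q)-\Gamma-\log v(T).\tag{10}$$

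**Theorem 5** *Under Assumption 1, in the default case with $0<r<b$, let $T$ be convergent with $v(T)>0$. There is a nonrandom function $u(\cdot)$ such that, for $h$ uniform on $\mathcal S(T)$,*

$$\mathbb E\,\big|T(X,U)-rX-(1-r)u(h)\big|^2\le16\,\delta.$$

If $T$ attains the leading exponent, then $\delta=o(q)$ and this error is negligible relative to the loss. The estimator then behaves as if it knew the target $u(h)$ and placed weight $r$ on the MLE. This resembles the oracle property of consistent model selection, but here it follows from the size of $\mathcal S(T)$ alone.

## 7 Conclusion

With all parameters of interest restricted and the default weights, a fixed improvement on Hansen's bound is possible only on an exponentially small share of the local region. We have found this share to two terms, and shown that a locally minimax efficient estimator attains it. With unequal weights, the same conclusion of exponential smallness holds below a strictly lower risk level.

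It remains to treat losses which involve unrestricted parameters, and to learn whether (7) can be approached by an estimator that is easy to compute.

## 8 Appendix

Throughout, $X=h+z$ with $z\sim\mathrm N(0,\mathbf I_q)$ independent of $h$, and $\phi_{\boldsymbol\Sigma}$ is the $\mathrm N(0,\boldsymbol\Sigma)$ density. We write KL for Kullback–Leibler divergence. We use three standard inequalities.

- *Gaussian Poincaré inequality:* $\operatorname{var}F(z)\le\mathbb E|\nabla F(z)|^2$.
- *Talagrand (1996):* any random vector $Y$ can be coupled with $\xi\sim\mathrm N(0,\mathbf I)$ so that $\mathbb E|Y-\xi|^2\le2\,\mathrm{KL}(Y\,\|\,\xi)$.
- *Mean bound:* $\mathrm{KL}(Y\,\|\,\mathrm N(a,\boldsymbol\Sigma))\ge\frac12(\mathbb EY-a)'\boldsymbol\Sigma^{-1}(\mathbb EY-a)$.

**Lemma 1** *Let $\Lambda=g'z-\frac12\sum\Delta_j(z_j^2-1)$, where $0\le\Delta_j\le1$, and let $\sigma^2=|g|^2+\frac12\sum\Delta_j^2>0$. Then for $x>0$,*

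$$\mathbb P(\Lambda\le-\sigma\sqrt{2x}-x)\le e^{-x},\tag{11}$$

*and*

$$\sup_y|\mathbb P(\Lambda\le\sigma y)-\Phi(y)|\le2/\sigma.\tag{12}$$

**Proof:** For $0<t<1$,

$$\log\mathbb Ee^{-t\Lambda}=\frac12\sum_j\Big[\frac{t^2g_j^2}{1-t\Delta_j}-\log(1-t\Delta_j)-t\Delta_j\Big]\le\frac{t^2\sigma^2}{2(1-t)}.$$

Chernoff's bound with $t=\sqrt{2x}/(\sigma+\sqrt{2x})$ gives (11).

For (12) we use Stein's method as in Nourdin and Peccati (2009). Let $\boldsymbol\Delta=\operatorname{diag}(\Delta_j)$ and $\Xi=(g-\boldsymbol\Delta z/2)'(g-\boldsymbol\Delta z)$. Integration by parts gives $\mathbb E\Lambda\psi(\Lambda)=\mathbb E\Xi\psi'(\Lambda)$ for Lipschitz $\psi$. The solution of Stein's equation for a half-line has derivative bounded by one, so the left side of (12) is at most $\mathbb E|\Xi-\sigma^2|/\sigma^2$. Finally, $\mathbb E\Xi=\sigma^2$ and

$$\operatorname{var}\Xi=\tfrac94|\boldsymbol\Delta g|^2+\tfrac12\sum\Delta_j^4\le\tfrac94\sigma^2.\qquad\blacksquare$$

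The next lemma is the key to (6). It shows that a nearly Gaussian posterior forces the posterior mean to be nearly affine in the noise. The proof uses the familiar device of a second, conditionally independent observation.

**Lemma 2** *Let $h$ have a bounded density with compact support, and let $\mu(x)=\mathbb E(h\mid X=x)$. For $\mathbf P=\operatorname{diag}(r_j)$ with $0<r_j\le1$, set*

$$K_2=\mathbb E\,\mathrm{KL}\big(\text{law of }h\text{ given }X\ \|\ \mathrm N(\mu(X),\mathbf P)\big)$$

*and $a(h)=\mathbb E(\mu(X)-\mathbf PX\mid h)$. Then*

$$\mathbb E|\mu(X)-\mathbf PX-a(h)|^2\le8K_2.$$

**Proof:** Let $\widetilde X=h+\widetilde z$, with $\widetilde z$ an independent copy of $z$, and let $\mu_2=\mathbb E(h\mid X,\widetilde X)$.

Given $X$, compare the true law of $(h,\widetilde X)$ with the reference law in which $h\sim\mathrm N(\mu(X),\mathbf P)$ and $\widetilde X=h+\widetilde z$. Their expected divergence is $K_2$. Under the reference law, $h$ given $\widetilde X$ is normal with mean $(\mathbf I+\mathbf P)^{-1}(\mu(X)+\mathbf P\widetilde X)$ and variance $\mathbf P(\mathbf I+\mathbf P)^{-1}$.

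Set $\zeta=(\mathbf I+\mathbf P)\mu_2-\mu(X)-\mathbf P\widetilde X$. The chain rule for divergence and the mean bound give

$$K_2\ge\frac12\,\mathbb E\sum_j\frac{\zeta_j^2}{r_j(1+r_j)}\ge\frac14\,\mathbb E|\zeta|^2.$$

Exchanging $X$ and $\widetilde X$ leaves $\mu_2$ unchanged, so the same bound holds for $\widetilde\zeta=(\mathbf I+\mathbf P)\mu_2-\mu(\widetilde X)-\mathbf PX$. Therefore

$$\widetilde\zeta-\zeta=[\mu(X)-\mathbf PX]-[\mu(\widetilde X)-\mathbf P\widetilde X]$$

has mean square at most $16K_2$. Given $h$, the two brackets are independent and identically distributed with mean $a(h)$. So this mean square is twice the quantity to be bounded. ■

**Proof of Theorem 1:** Take $T$ with $v(T)>0$, and let $h$ be uniform on $\mathcal S(T)$. Write $\mathbf C$, $\mathbf P$, $\mathbf L$ and $\boldsymbol\Delta$ for the diagonal matrices with entries $s_j$, $r_j$, $b_j$ and $\Delta_j$. Let $p$ be the density of $X$, and define

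$$F=\log(p/\phi_{\mathbf I+\mathbf C}),\qquad K_1=\mathbb EF(X)\ge0.$$

Let $\mu$, $a$ and $K_2$ be as in Lemma 2.

*Step 1: entropy.* Put $\bar s_j=\mathbb Eh_j^2$ and $\bar r_j=\mathbb E(h_j-\mu_j(X))^2$. These satisfy (4), because the posterior mean is at least as good as $T$ and as any linear estimator. The first-order condition for the convex program (3) gives

$$\kappa:=\frac12\sum_j\Big[\frac{s_j-\bar s_j}{1+s_j}+\frac{r_j-\bar r_j}{r_j}\Big]\ge0.$$

On its support, the joint density of $(h,X)$ is $\phi_{\mathbf I}(z)/\operatorname{vol}\mathcal S(T)$. Hence

$$\begin{aligned}K_1+K_2&=\mathbb E\log\frac{\phi_{\mathbf I}(z)/\operatorname{vol}\mathcal S(T)}{\phi_{\mathbf I+\mathbf C}(X)\,\phi_{\mathbf P}(h-\mu(X))}\\&=\frac12\sum_j\log\big(2\pi e(1+s_j)r_j\big)-\log\operatorname{vol}\mathcal S(T)-\kappa.\end{aligned}$$

By Stirling's formula,

$$\frac1{3\sqrt q}\le\frac{\operatorname{vol}\mathbf H(c)}{\prod_j(2\pi ec/\lambda_j)^{1/2}}\le1.\tag{13}$$

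With $\delta$ as in (10), it follows that

$$K_1+K_2+\kappa\le\delta.\tag{14}$$

In particular $\delta\ge0$, which is (5).

For (6) we must show that $\delta\ge\sqrt{\Omega\log q}-o(\sqrt q)$. Since $\Omega\le q$, we may assume $\delta\le\sqrt{q\log q}$. All order symbols in the rest of this proof depend only on $q$.

*Step 2: expansion of $F$.* Differentiating $p$ gives $\nabla F(x)=\mu(x)-\mathbf Lx$. Set $g=a(h)-\boldsymbol\Delta h=\mathbb E(\nabla F(X)\mid h)$. By Lemma 2 and (14),

$$\mathbb E|\nabla F(X)-g+\boldsymbol\Delta z|^2\le8\delta.\tag{15}$$

Let $\bar F(h)=\mathbb E(F(X)\mid h)$, and define $\Lambda$ and $\sigma=\sigma(h)$ from $g$ as in Lemma 1. Applying the Poincaré inequality given $h$,

$$\mathbb E\big(F(X)-\bar F(h)-\Lambda\big)^2\le8\delta.\tag{16}$$

*Step 3: the value of $\sigma$.* Write $Y\cong\widetilde Y$ if $\mathbb E|Y-\widetilde Y|=O(q^{4/5})$. Suppose that $\xi\sim\mathrm N(0,\mathbf I)$ is independent of $y$, that $\mathbb E|y|^2=O(q)$, that $\mathbf N$ is diagonal with entries in $[-1,1]$, and that $\mathbb E|\zeta|^2=O(\delta)$. Expanding the square and using Cauchy–Schwarz gives

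$$|y+\mathbf N\xi+\zeta|^2\cong|y|^2+\operatorname{tr}\mathbf N^2.\tag{17}$$

We apply (17) to five representations, in which $\xi$ and $\zeta$ vary from line to line:

$$\begin{aligned}(\mathbf I-\mathbf L)X&=(\mathbf I-\mathbf L)^{1/2}\xi+\zeta,\\(\mathbf I-\mathbf L)X&=(\mathbf I-\mathbf L)h+(\mathbf I-\mathbf L)z,\\h-\mathbf LX&=(\mathbf I-\mathbf L)h-\mathbf Lz,\\h-\mathbf LX&=\nabla F(X)+\mathbf P^{1/2}\xi+\zeta,\\\nabla F(X)&=g-\boldsymbol\Delta z+\zeta.\end{aligned}$$

The first is Talagrand's inequality for $(\mathbf I+\mathbf C)^{-1/2}X$, using $K_1\le\delta$ and $\mathbf I-\mathbf L=(\mathbf I+\mathbf C)^{-1}$. The fourth is the same inequality for $\mathbf P^{-1/2}(h-\mu(X))$ given $X$, using $K_2\le\delta$. The fifth is (15).

The first three lines show that $(\mathbf I-\mathbf L)h$ and $h-\mathbf LX$ have mean square $O(q)$. So do $\nabla F(X)$ and $g$, which are successive conditional expectations of $h-\mathbf LX$. Thus (17) applies and yields, in turn,

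$$|(\mathbf I-\mathbf L)h|^2\cong\sum b_j(1-b_j),\qquad|h-\mathbf LX|^2\cong\sum b_j,$$

$$|\nabla F(X)|^2\cong\sum\Delta_j,\qquad|g|^2\cong\sum(\Delta_j-\Delta_j^2).$$

Hence $\sigma^2\cong\Omega$, and

$$\mathbb E|\sigma-\sqrt\Omega|\le\big(\mathbb E|\sigma^2-\Omega|\big)^{1/2}=O(q^{2/5}).\tag{18}$$

*Step 4: the lower tail.* Since $F$ is a log likelihood ratio,

$$\mathbb P(F(X)<-t)\le e^{-t}\quad(t>0),\qquad\text{and so}\qquad\mathbb EF(X)_-\le1.\tag{19}$$

Set $\gamma=\sqrt q/\log q$, and define $k$ by $\Phi(-k)=(\log q)^4/\sqrt q$. Then $k=\sqrt{\log q}-o(1)$. Let

$$\mathcal B=\{h:\ \sigma\ge\gamma,\ \bar F(h)<k\sigma-2\gamma\}.$$

Given $h\in\mathcal B$, (12) shows that $\Lambda\le-k\sigma$ with probability at least $\Phi(-k)/2$ for large $q$. On this event, either $F(X)<-\gamma$ or $F(X)-\bar F(h)-\Lambda>\gamma$. By (16) and (19),

$$\tfrac12\Phi(-k)\,\mathbb P(\mathcal B)\le e^{-\gamma}+8\delta/\gamma^2.$$

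Therefore $\mathbb P(\mathcal B)=O((\log q)^{-3/2})$.

On $\{\sigma\ge\gamma\}\setminus\mathcal B$ we have $\bar F\ge k\sigma-2\gamma$. By (19), the remaining values of $h$ contribute at least $-1$ to $K_1=\mathbb E\bar F$. Using (18),

$$\begin{aligned}K_1&\ge k\Big[\sqrt\Omega\,(1-\mathbb P(\mathcal B))-\mathbb E|\sigma-\sqrt\Omega|-\gamma\Big]-2\gamma-1\\&\ge\sqrt{\Omega\log q}-o(\sqrt q).\end{aligned}$$

Together with (14), this proves (6). ■

**Proof of Theorem 2:** By Theorem 1, only the lower bound is needed. The $\lambda_j$ are bounded by assumption.

We first show that the $\lambda_js_j$ are bounded. Some index $l$ has $\lambda_ls_l\le c$. For $j\ne l$, move a small amount from $\lambda_js_j$ to $\lambda_ls_l$, holding $r_j/b_j$ and $r_l$ fixed. This preserves (4), so optimality requires $\lambda_js_j\le\lambda_l(1+s_l)\le q/d+c$.

Fix $\eta>0$ and put $\varepsilon=2\eta/(\min(c,r)\sqrt q)$. Define

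$$\widetilde s_j=(1-\varepsilon)s_j,\qquad\widetilde r_j=(1-\varepsilon)r_j,\qquad t_j=\frac{\widetilde r_j}{1-\widetilde r_j},\qquad\widetilde\Delta_j=\frac{\widetilde s_j}{1+\widetilde s_j}-\widetilde r_j.$$

Then $0<t_j<\widetilde s_j$ and $|\widetilde\Delta_j-\Delta_j|\le\varepsilon$.

Let $u_j\sim\mathrm N(0,\widetilde s_j-t_j)$ and $w_j\sim\mathrm N(0,t_j)$ be independent, and put $h=u+w$. Set

$$J=\frac12\sum_j\log\frac{1+\widetilde s_j}{1+t_j},\qquad i(x,u)=J+\frac12\sum_j\Big[\frac{x_j^2}{1+\widetilde s_j}-\frac{(x_j-u_j)^2}{1+t_j}\Big].$$

This is the log ratio of the density of $X$ given $u$ to its marginal density. Thus $e^{i(x,u)}$ has mean one over $u$, for each $x$. Also,

$$i(h+z,u)=\bar\imath+g'z-\frac12\sum_j\widetilde\Delta_j(z_j^2-1),\qquad g_j=\frac{h_j}{1+\widetilde s_j}-\frac{w_j}{1+t_j},\tag{20}$$

where $\bar\imath$ depends only on $(u,w)$. Direct calculation gives $\mathbb E\bar\imath=J$ and $\mathbb Eg_j^2=\widetilde\Delta_j-\widetilde\Delta_j^2$.

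Let $\mathcal G$ be the set of $(u,w)$ at which each of

$$\sum\lambda_jh_j^2,\qquad\sum\lambda_j(1-\widetilde r_j)^2w_j^2,\qquad\sum w_j^2/t_j,\qquad\bar\imath,\qquad|g|^2$$

is within $\eta\sqrt q$ of its mean. This vector is a sum of $q$ independent vectors with bounded centered fourth moments. After centering and division by $\sqrt q$, every subsequence therefore has a further subsequence with a centered normal limit, possibly degenerate. Such a limit gives positive probability to every neighborhood of zero, so $\liminf\mathbb P(\mathcal G)>0$.

On $\mathcal G$ we have $h\in\mathbf H(c)$, and the variance of (20) over $z$ is $\Omega+O(\sqrt q)$. Set

$$\tau=J-\sqrt{\Omega\log q}-2\eta\sqrt q,\qquad\alpha=\frac1{\sqrt q\log q}.$$

Taking $x=\log(1/\alpha)$ in (11) gives, for large $q$ and uniformly on $\mathcal G$,

$$\mathbb P_z\big(i(X,u)<\tau\big)\le\alpha.\tag{21}$$

Draw $M=\lceil e^{\tau-\eta\sqrt q}\rceil$ independent targets $u^1,\dots,u^M$, each distributed as $u$. Let $\widehat k$ maximize $i(X,u^k)$. Let $T$ be the projection on $\mathbf H(c)$, in the norm of the loss, of the vector with coordinates

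$$u_j^{\widehat k}+\widetilde r_j\big(X_j-u_j^{\widehat k}\big).$$

Given the targets, $T$ is almost everywhere continuous.

Say that target $k$ *serves* $h$ if $(u^k,h-u^k)\in\mathcal G$ and $\mathbb P_z(\widehat k\ne k)\le2\alpha$. For large $q$, at most one target serves any $h$. At a served point the loss never exceeds $4cq$, and projection does not increase it. The mean of the second statistic defining $\mathcal G$ is $\sum\lambda_j\widetilde r_j(1-\widetilde r_j)$. Hence for large $q$,

$$q\bar\rho(h,T)\le\sum\lambda_j\widetilde r_j+\eta\sqrt q+8cq\alpha\le rq.$$

So every served point belongs to $\mathcal S(T)$.

Fix $h$ and $u^1$ with $(u^1,h-u^1)\in\mathcal G$. The probability, over $z$ and the other targets, that some $k\ge2$ has $i(X,u^k)\ge\tau$ is at most $(M-1)e^{-\tau}\le e^{-\eta\sqrt q}$. By Markov's inequality and (21), target 1 then serves $h$ with probability at least $1/2$.

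On $\mathcal G$ the density of $w$ is at most $e^{\eta\sqrt q/2}\prod(2\pi et_j)^{-1/2}$. By Fubini's theorem,

$$\mathbb E\operatorname{vol}\mathcal S(T)\ge\frac M2\,\mathbb P(\mathcal G)\,e^{-\eta\sqrt q/2}\prod_j(2\pi et_j)^{1/2}.$$

Moreover,

$$J+\frac12\sum\log t_j=\frac12\sum\log\big((1+\widetilde s_j)\widetilde r_j\big)\ge\frac12\sum\log\big((1+s_j)r_j\big)+q\log(1-\varepsilon).$$

By (13), for large $q$ some choice of targets has

$$\log v(T)\ge-\Gamma-\sqrt{\Omega\log q}-O(\eta\sqrt q),$$

with a constant depending only on $c$ and $r$. Since $\eta$ is arbitrary, the result follows. ■

**Proof of Theorem 3:** Put $y_j=\lambda_js_j/c$ and $x_j=(1-y_j)_++\Delta_j$. Since $\sum y_j\le q$,

$$2\Gamma\ge\sum_j\Big[y_j-1-\log y_j+\log\frac{b_j}{r_j}\Big]\ge\sum_j\Big[\frac12(1-y_j)_+^2+\Delta_j^2\Big]\ge\frac13\sum_jx_j^2.$$

Let $b_j^0=c/(c+\lambda_j)$. Then $b_j\ge\min(y_j,1)\,b_j^0$, so $b_j^0-r_j\le x_j$. Using $\sum\lambda_j^2\le q^2/d$,

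$$(r_0-r)q\le\sum\lambda_jx_j\le q\sqrt{6\Gamma/d}.$$

The first claim now follows from (5).

For the second, write a uniform point of $\mathbf H(c)$ as $h_j=(c/\lambda_j)^{1/2}Y_j$, with $Y$ uniform on the ball of radius $\sqrt q$. The stated estimator has

$$q\bar\rho(h,T)=\sum\lambda_j\big[b_j^0(1-b_j^0)Y_j^2+(b_j^0)^2\big].$$

The $Y_j^2$ have means at most one, variances at most three, and negative covariances. Thus $\bar\rho$ has mean at most $r_0$ and variance at most $1/d$. Chebyshev's inequality completes the proof. ■

**Proof of Theorem 4:** Let $\psi=\sum_kD_k^{-(q-3)/2}$, so that $T^\dagger(x)=x+\nabla\log\psi(x)$. Off the lines, $\psi$ is harmonic. The squared gradient and the second derivatives of $\log\psi$ are bounded by a multiple of $\sum_k1/D_k$, which has finite expectation for $q\ge4$. Stein's (1981) integration by parts therefore gives

$$q\bar\rho(h,T^\dagger)=q-\mathbb E|\nabla\log\psi(X)|^2.\tag{22}$$

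Because $\psi$ is homogeneous, $x'\nabla\log\psi(x)=-(q-3)$. Hence $|\nabla\log\psi(x)|^2\ge(q-3)^2/|x|^2$, and Jensen's inequality gives (9).

For the second claim, fix $\eta>0$ and set $\widetilde r=r-\eta/\sqrt q$ and $t=\widetilde r/(1-\widetilde r)$. Define $J$, $i$, $\tau$, $\alpha$ and $M$ as in the proof of Theorem 2, with $\widetilde s_j=c$ and $t_j=t$. Here $J$ is of order $q$, so $M\le2e^{\tau-\eta\sqrt q}$ for large $q$. Draw $M$ independent, uniformly distributed lines.

Fix $h$ with $cq-1\le|h|^2\le cq$. The share of $\mathbf H(c)$ in this shell is bounded away from zero. Call a line *close* if its squared distance from $h$ lies in $[tq-1,tq]$. For fixed $x$, the ratio $D_k/|x|^2$ has the $\mathrm{Beta}((q-1)/2,1/2)$ distribution. Consequently,

$$\mathbb P(\mathcal L_k\text{ is close})\ge(t/c)^{q/2}q^{-O(1)},\qquad\mathbb ED_k^{-(q-3)/2}\le q|x|^{3-q}.\tag{23}$$

Suppose $\mathcal L_1$ is close, and put $u=\Pi_1h$ and $w=h-u$. Since $h'w=|w|^2$, the expansion (20) has $\bar\imath=J+O(1)$ and variance $\Omega+O(\sqrt q)$. Thus (21) holds.

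Except with probability $o(1/q)$, the quantities $|X|^2$ and $|X-u|^2$ are within $\sqrt q\log q$ of $(1+c)q$ and $(1+t)q$. Since $D_1\le|X-u|^2$, a Taylor expansion then gives

$$\frac{q-3}2\log\frac{|X|^2}{D_1}\ge i(X,u)-O(\log^2q).$$

Next use (23) and apply Markov's inequality twice. With probability at least $1/2$ over the other lines,

$$\mathbb P_z\Big(\sum_{k\ge2}D_k^{-(q-3)/2}>q^3M|X|^{3-q}\Big)\le2q^{-2}.$$

For such lines and large $q$, the last two displays and (21) show that the event $\mathcal E=\{\omega_1\ge1-1/q\}$ has probability at least $1-2\alpha$. Say that line $k$ serves $h$ if it is close and $\mathbb P_z(\omega_k\ge1-1/q)\ge1-2\alpha$. At most one line serves any $h$.

Suppose line 1 serves $h$. On $\mathcal E$ we have $D_k\ge D_1$ for all $k$, so (8) gives

$$|\nabla\log\psi|\ge(1-2/q)(q-3)D_1^{-1/2}.$$

By Cauchy–Schwarz, $\mathbb E(1_{\mathcal E}/D_1)\ge(1-2\alpha)^2/((1+t)q)$. Substituting in (22),

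$$q\bar\rho(h,T^\dagger)\le\widetilde rq+o(\sqrt q)\le rq.$$

Each point of the shell therefore belongs to $\mathcal S(T^\dagger)$ with probability at least $M(t/c)^{q/2}q^{-O(1)}$. Since $J+\frac q2\log(t/c)=\frac q2\log(\widetilde r/b)$, some choice of lines has

$$\log v(T^\dagger)\ge-\frac q2\log\frac br-\sqrt{\Omega\log q}-O(\eta\sqrt q).$$

Let $\eta\to0$ sufficiently slowly. Theorem 1 supplies the matching upper bound. ■

**Proof of Theorem 5:** Use the notation of the proof of Theorem 1. In the default case,

$$2\kappa=\frac{cq-\sum\bar s_j}{1+c}+\frac{rq-\sum\bar r_j}{r},$$

and both terms are nonnegative. Since $\mu$ is the posterior mean,

$$\mathbb E|T-\mu(X)|^2=\mathbb E|T-h|^2-\sum\bar r_j\le2\kappa.$$

Set $u(h)=a(h)/(1-r)$. By Lemma 2 and (14),

$$\mathbb E|T-rX-(1-r)u(h)|^2\le4\kappa+16K_2\le16\delta.\qquad\blacksquare$$
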